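# On the Relevance of the Threshold Function for Computation with Pulses

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass and Ruf showed that no fixed network of spiking neurons with piecewise constant pulses can compare two sequentially presented bit strings in polynomial time. They also showed that the shape of a piecewise monotone and continuous threshold function does not affect the power of such networks, as long as their size is disregarded.

We determine how many neurons the task requires. We use the same noise-free model with real parameters, with fixed bounds on the delays, durations and numbers of steps of the pulses. The threshold function may consist of finitely many smoothly falling or continuously nondecreasing pieces. Its shape turns out to have an exponential effect.

Let $d\ge1$ be minimal such that the inverse of each falling piece is a polynomial of degree at most $d$. For strings of length $n$, the optimal number of neurons is of order $(n/\log n)^{1/(d+2)}$ in polynomial time and of order $n^{1/(d+1)}$ in real time. If no such $d$ exists, as for an exponentially decaying threshold, then the optimal number in polynomial time is of order $\log n$. The same numbers of neurons suffice to simulate any Turing machine on $n$ tape cells for any prescribed number of steps. In the last case, families of networks with $O(\log n)$ neurons decide in polynomial time exactly the languages in P/poly.

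## 1 Introduction

A spiking neuron is described by two curves. The *response function* gives the shape of the pulse that an incoming spike adds to its potential. The *threshold function* describes how the neuron recovers after it has fired. For the modelling of biological neurons, and for the design of pulse-based hardware, one would like to know which features of these curves matter for computation.

If pulses have linearly rising and falling segments, then a fixed network can simulate any given Turing machine in real time [Maass 96]. Maass and Ruf [Maass 99a] proved that piecewise constant pulses are much weaker. Their example is *pattern matching*: given $w\#w'$ symbol by symbol, with $w,w'\in\{0,1\}^n$, decide whether $w=w'$. No fixed network with such pulses can do this with polynomially many spikes. They also proved that piecewise monotone and continuous threshold functions can be replaced by piecewise constant ones in real time, and concluded that the threshold function has comparatively little influence.

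Neither result takes the size of the network into account. Hence it remains open how much hardware makes up for the missing slope of the pulses. We answer this question for real time and for polynomial time. The answer is governed by a single invariant of the threshold function, its *degree* $d$ (Definition 2.1). The least number of neurons for pattern matching has the following order of growth.

| Threshold function | Real time ($s$ spikes per symbol, $s$ a large constant) | Polynomial time |
|---|---|---|
| piecewise constant or linear ($d=1$) | $n^{1/2}$ | $(n/\log n)^{1/3}$ |
| finite degree $d$ | $n^{1/(d+1)}$ | $(n/\log n)^{1/(d+2)}$ |
| infinite degree, e.g. exponential decay | between $n^{c/s}$ and $n^{C/s}$ | $\log n$ |

All entries are attained with rectangular pulses. Thus with an exponentially decaying threshold, a standard choice in biological models [Gerstner 02], logarithmically many neurons compensate for the shape of the pulses. Replacing this threshold by a piecewise constant one can force an exponential increase in size.

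The reason is that a recovering neuron, held at a constant potential $P$, fires after a waiting time $g(P)$, where $g$ is the inverse of its threshold function. With $N$ synapses it can be held at $2^N$ different potentials. If $g$ is a polynomial, all these waiting times are integer combinations of polynomially many numbers. Otherwise they are generically independent, and mixed finite differences of $g$ turn them into a positional number system in which a tape can be stored.

Several ingredients come from earlier work. Registers as phase differences, and their comparison by inhibition, are from [Maass 96] and [Maass 99a]. Our upper bound on memory refines the state count in Theorem 4.3 of [Maass 99a]. Stacks stored in real numbers are familiar from [Siegelmann 94], and the conversion of a level into a logarithmic delay from [Hopfield 95]. Finite differences were used to produce very small sums of square roots in [Qian 06].

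Related quantitative results concern different settings. Programmable delays increase the VC-dimension of a single neuron [Maass 99b]. A clocked network of $N$ threshold gates has at most $2^N$ states (see [Alon 91]), so it needs $\Omega(n)$ gates for pattern matching. A trade-off between memory and firing activity for clocked spiking networks is given in [Wang 26].

Like the simulation in [Maass 96], our constructions use exponentially small time differences. We make no claim about noisy networks (cf. [Maass 98]).

Section 2 fixes the model. Section 3 bounds the memory of a network from above, and Section 4 contains the constructions. The main results are derived in Section 5.

## 2 Basic Definitions and Assumptions

We use the spiking neuron networks (SNNs) of [Maass 99a]. An SNN is a finite directed graph. Each synapse $\langle u,v\rangle$ has a weight $w_{u,v}\ge0$ and a response function $\varepsilon_{u,v}$. If $F_u$ denotes the set of firing times of $u$, the potential of $v$ is
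$$P_v(t)=\sum_{\langle u,v\rangle}\ \sum_{t'\in F_u,\ t'<t} w_{u,v}\,\varepsilon_{u,v}(t-t').$$
A non-input neuron fires first at $\inf\{t:P_v(t)\ge\Theta(0)\}$. After a firing at $t'$ it fires next at $\inf\{t>t':P_v(t)\ge\Theta(t-t')\}$. All neurons have the same threshold function $\Theta$.

We fix $\Theta$ and a sufficiently large integer $\kappa$, and assume the following.

1. Each response function vanishes outside a subinterval of $[1/\kappa,\kappa]$. On this subinterval it has constant sign and consists of at most $\kappa$ constant steps, each on an interval $[x_0,x_1)$.
2. There are $0<\tau_{ref}\le\tau_{end}$ such that $\Theta=\infty$ on $(0,\tau_{ref})$, $1\le\Theta<\infty$ on $[\tau_{ref},\tau_{end})$, and $\Theta(x)=\Theta(0)=1$ for $x\ge\tau_{end}$.
3. The interval $[\tau_{ref},\infty)$ is divided into finitely many *pieces* $[x_0,x_1)$. On each piece $\Theta$ is continuous and either nondecreasing or *falling*. The latter means that $\Theta$ is $C^\infty$ with negative derivative on $(x_0,x_1)$.

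By right continuity, the infima in the firing rule are attained whenever they are finite.

**Definition 2.1 (Degree).** *The inverse of a falling piece is the inverse function $g$ of $\Theta$ on the interior of that piece. The degree of $\Theta$ is the least integer $d\ge1$ such that all these inverses are polynomials of degree at most $d$. If there is no such integer, then $d=\infty$.*

Piecewise constant and piecewise linear threshold functions have degree 1. The recovery curve $1+(\tau_{end}-x)^{1/d}$ gives degree $d$. The curves $1+e^{-x}$, $1+1/x$ and $1+(\tau_{end}-x)^2$ give infinite degree.

Inputs are presented online. There is a start neuron, which fires at time 0, and one input neuron for each of the symbols $0$, $1$, $\#$ and an end marker. Each firing of a designated non-input neuron $v_{prompt}$ causes the neuron of the next symbol, if there is one, to fire after a fixed delay $\Delta>0$. The answer is given by whichever of two neurons $v_{acc}$, $v_{rej}$ fires first after the end marker.

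As in [Maass 99a], computation time is measured in spikes. A computation uses *$s$ spikes per symbol* if at most $s$ spikes occur from any firing of the start neuron or an input neuron up to the next such firing, or up to the answer. *Real time* means that $s$ does not depend on the length of the input.

**Definition 2.2 (Capacity).** *$\mathrm{PM}_n$ is the task of deciding, for inputs $w\#w'$ with $w,w'\in\{0,1\}^n$, whether $w=w'$. The capacity $\mathrm{cap}(N,s)$ is the largest $n$ such that some SNN with at most $N$ neurons solves $\mathrm{PM}_n$ with $s$ spikes per symbol.*

Weights and delays may be arbitrary reals subject to condition 1, and the network may depend on $n$. Logarithms are binary. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\Theta$, $\kappa$ and $\Delta$.

## 3 Upper Bounds for the Memory of Restricted SNNs

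**Lemma 3.1** *Suppose that a non-input neuron $v$ fires at time $t$. Then there is an earlier spike, at a time $t'$, for which one of the following holds.*

*(i) It is a spike of a presynaptic neuron $u$, and $t-t'$ is an endpoint of a step of $\varepsilon_{u,v}$.*

*(ii) It is the previous spike of $v$, and $t-t'$ is an endpoint of a piece.*

*(iii) It is the previous spike of $v$, and $t-t'=g(P_v(t))$ for the inverse $g$ of a falling piece.*

**Proof** Suppose that (i) and (ii) fail. Then $P_v$ is constant near $t$. If we disregard the reset at $t$, the threshold of $v$ is continuous and monotone near $t$. It exceeds $P_v$ immediately before $t$, but not at $t$. Hence $v$ has fired before, and $t-t'$ lies in the interior of a falling piece, where $t'$ is the previous firing time. Continuity gives $\Theta(t-t')=P_v(t)$. ∎

**Theorem 3.2** *Let $N,s\ge2$ and $\mu=\min(N,s)$. Then*
$$\mathrm{cap}(N,s)\le (2N/\mu)^{C\mu}\log s .$$
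*If the degree $d$ is finite, then also*
$$\mathrm{cap}(N,s)\le C\,\mu\,N^{d+1}\log s .$$

**Proof** Consider a network with at most $N$ neurons that solves $\mathrm{PM}_n$ with $s$ spikes per symbol. Put $W=\kappa+\tau_{end}+\Delta$.

*Activity.* The firings of a non-input neuron are at least $\tau_{ref}$ apart, and hence so are the input symbols. A time interval of length $W$ therefore contains $O(1)$ spikes of each neuron and $O(1)$ input symbols. So there is an integer $A$ with $\mu\le A\le C\mu$ such that, up to the answer, no such interval contains more than $A$ spikes.

*Generators for the firing times.* An *atom* of $v$ is a product of a weight $w_{u,v}$ and the height of a step of $\varepsilon_{u,v}$. The neuron $v$ has at most $\kappa N$ atoms, and $P_v(t)$ is always a sum of at most $A$ of them, with repetitions allowed. Let $\Gamma_0$ consist of $\Delta$ and the finite endpoints of all steps and pieces. Then $|\Gamma_0|\le CN^2$. We enlarge $\Gamma_0$ to a set $\Gamma$ in one of two ways.

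(a) For each neuron, each sum $P$ of at most $A$ of its atoms, and each piece $I$, add the finite endpoints of the interval $\{x\in I:\Theta(x)\le P\}$. These include the numbers $g(P)$ of Lemma 3.1(iii). Since $N\le(2N/\mu)^\mu$, we have
$$|\Gamma|\le CN^2+CN\binom{\kappa N+A}{A}\le r:=\lceil(2N/\mu)^{C\mu}\rceil .$$

(b) If $d<\infty$, write the inverse of each falling piece as $g(P)=\sum_{j\le d}\gamma_jP^j$. Add all products of a coefficient $\gamma_j$ with $j$ atoms of one neuron. Then $|\Gamma|\le r:=\lceil CN^{d+1}\rceil$. Expanding the powers shows that each $g(P_v(t))$ is a sum of at most $(d+1)A^d$ elements of $\Gamma$.

In both cases we may assume $r\ge N$. Let $t^*$ be the time at which the last symbol of $w$ is presented. At most $s(n+1)$ spikes occur up to $t^*$. By Lemma 3.1 and the input convention, each of them can be traced back to the start spike through a chain of earlier spikes. Its time is therefore a sum of at most $H$ elements of $\Gamma$, where $H\le s^Cn$. The number of such sums is at most
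$$Q=\binom{r+H}{r}\le\bigl(e(1+H/r)\bigr)^r .$$

*Counting.* The *snapshot* of $w$ is the set of all pairs $(v,t-t^*)$ such that $v$ fires at $t\in[t^*-W,t^*]$. It does not depend on the rest of the input. It determines the pulses still under way, the current thresholds and the unanswered prompts. So if $w\ne\tilde w$ had the same snapshot, then $w\#w$ and $\tilde w\#w$ would receive the same answer. Thus there are $2^n$ different snapshots.

A snapshot is determined by $t^*$ and at most $A$ pairs $(v,t)$. Hence $2^n\le Q(NQ+1)^A$. With $K=n/r$ this gives
$$K\le C\mu\bigl(\log s+\log(2+K)\bigr).$$
If $K\le s^2$, it follows that $K\le C\mu\log s$. If $K>s^2$, it follows that $K\le C\sqrt K\log(2+K)$, so $K$ is bounded by a constant. In both cases $n\le C\mu r\log s$. The two choices of $r$ give the two claims. ∎

The marker $\#$ plays no role in this proof.

## 4 Constructions with Rectangular Pulses

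In this section all pulses have height $\pm1$ and width $\sigma=\tau_{ref}/2$. All delays lie in $[D/2,2D]$, where $D=3\tau_{end}+2\Delta$. We take $\kappa$ large enough to admit these pulses, and we write inhibitory weights as negative numbers.

We first introduce a variant of the $N^-$-RAM of [Maass 99a] that selects its constants from tables.

**Definition 4.1 (Table machine).** *An odometer with $k$ digits in base $m\ge2$ holds an integer modulo $m^k$. A ring is a cyclic sequence of real registers, possibly of length one. A table machine is a finite program that operates on finitely many odometers and rings with arbitrary initial contents. It has the following instructions:*

- *read the next input symbol and branch on it, accept, or reject;*
- *increase or decrease an odometer by 1, set it to 0, or branch on whether it is 0;*
- *branch on the parity of the digit sum of a binary odometer;*
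- *rotate a ring by one place in either direction;*
- *branch on whether $X<Y$, for two specified registers $X,Y$;*
- *add a constant, or the current entry of a table, to a specified register.*

*There are two kinds of tables. A delay table has arbitrary real entries $\varphi(j)$ for $0\le j<m^2$. Its address $j$ is held in an odometer with two digits.*

*A threshold table of order $k$ has an address*
$$j=i_1+i_2m+\dots+i_km^{k-1}+a\,m^k,$$
*held in an odometer with $k+1$ digits, and a mask $e\in\{0,1\}^k$, held in a binary odometer. Its entries are*
$$\varphi(j,e)=g\Bigl(p+\sum_{\ell=1}^k e_\ell\,h_{a,\ell,i_\ell}\Bigr)-g(p).\tag{1}$$
*Here $g$ is the inverse of a falling piece and $p$ is a point of its domain, both common to all tables. The numbers $h_{a,\ell,i}\in(0,1/k)$ are such that all arguments in (1) lie in the domain of $g$.*

The point of this definition is that a threshold table has $m^{k+1}$ addresses but costs only $O(km)$ neurons.

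**Lemma 4.2** *There is a $\lambda>0$, depending only on $\Theta$, $g$ and $p$, with the following property. Consider a table machine whose odometers have at most $k+1$ digits and base at most $m$, and whose rings have length at most $\rho$, where $k\ge1$. It can be simulated by an SNN with $C(km+\rho)$ neurons and $C(k+\rho)$ spikes per instruction, as long as all constants, table entries and register contents have absolute value below $\lambda/2$. The constant $C$ depends only on the program.*

**Proof** If threshold tables occur, put $z=g(p)$, so that $2\sigma<z<\tau_{end}$. Choose $\lambda\le\sigma/4$ such that $[z-2\lambda,z+2\lambda]$ lies in the interior of the falling piece. Otherwise put $\lambda=\sigma/4$.

A spike at time $iD+x$, with $i$ an integer and $|x|<\lambda/2$, occurs at *tick* $i$ with *phase* $x$. The network is a cycle of a constant number of layers. Synapses lead from each layer to the next, and one layer is active at each tick. Because $D$ is long, every neuron begins its tick with threshold 1 and with no pulses left from earlier rounds. Because $\sigma<\tau_{ref}$, every neuron except the timers described below fires at most once per tick. We measure times from the tick of the neuron under discussion.

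*Control neurons* fire with phase 0. When connected with delay $D$, they act as threshold gates with threshold 1. Each layer has a control neuron, its *clock*, which excites the next clock and supplies a constant input. The neuron $v_{prompt}$ is a control neuron. Synapses from the input neurons have delay $D-\Delta$, so the input neurons act like control neurons in the layer of $v_{prompt}$.

A *gate* has an enabling synapse from a control neuron, with weight $1/2$ and delay $D-\sigma/2$. Its pulse covers $[-\sigma/2,\sigma/2)$. The gate also has data synapses with weight $1/2$ and delays $D+\beta$, at most one of which carries a spike in any tick. If the gate is enabled and a data spike with phase $x$ is sent, it fires with phase $x+\beta$. Otherwise it stays silent. Thus gates relay, select and merge phases, and add constants to them.

A *comparator* is a gate with one data input of phase $x$ and a further input of phase $x'$, which has weight $-1/2$. Both have delay $D$. When it is enabled, its potential reaches 1 exactly at the times $t$ with $x\le t<x'$. So it fires if and only if $x<x'$. To turn this into a control spike, we let a neuron receive weight $1/2$ from the comparator with delay $D-\sigma/2$, and weight $1/2$ from the clock with delay $D$.

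A *delay table* consists of $m$ row gates followed by $m$ column gates. One digit of the address enables a row, and the other enables a column. The synapse between this row and this column has delay $D+\varphi(j)$. A final gate merges the columns.

A *threshold table* also begins with $m$ row gates, of which the digit $a$ enables one. Row gate $a$ excites its own *timer* neuron with weight 1 and delay $D$. When the table is used, the following control neurons fire in the same tick as the row gate:

- a base neuron for the value $a$, which has weight $p$ on timer $a$ only;
- for each $\ell$ with $e_\ell=1$, a selector $(\ell,i_\ell)$. There are $km$ selectors, and selector $(\ell,i)$ has weight $h_{a',\ell,i}$ on timer $a'$, for every $a'$.

All these synapses have delay $D+z-\lambda$. The timers other than $a$ receive total weight below 1 and stay silent.

Timer $a$ fires first at time $x$, the phase of the row gate. The pulse that caused this firing ends at $x+\sigma<z-\lambda$. On $[z-\lambda,z-\lambda+\sigma)$ the potential equals $P=p+\sum_\ell e_\ell h_{a,\ell,i_\ell}$. At the beginning of this interval, the time since the first firing lies in $(z-3\lambda/2,\,z-\lambda/2)$. It therefore lies in the falling piece and is smaller than $g(P)=z+\varphi(j,e)$. So the timer fires a second time exactly at
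$$x+z+\varphi(j,e)\in(z-\lambda,z+\lambda).$$
The pulses end before it can fire a third time.

All timers lead, with weight $1/2$ and delay $D-z$, to one gate that is enabled by the clock. Measured from the tick of this gate, the pulse of the first timer spike ends at $x-z+\sigma<-\sigma/2$, so it has no effect. The pulse of the second spike makes the gate fire with phase $x+\varphi(j,e)$, as required.

It remains to assemble these modules. One round through the layers executes one instruction. In the first layer there fire

- one control neuron for the current program line,
- one out of at most $m$ control neurons for each odometer digit, and
- one gate for each register, with the content of that register as its phase.

The start neuron sets up the initial configuration through synapses of weight 1 and suitable delays.

Each possible action is signalled by an OR of the program lines that call for it. In an increment, a digit changes if and only if all lower digits are maximal, which is one AND. Decrements are analogous. So each new digit value is an OR of at most four ANDs, and only $O(1)$ of these neurons fire per digit. A zero test is an AND. The parity of a mask $e$ is the alternating sum of the gates $[\,|e|\ge1\,],\dots,[\,|e|\ge k\,]$, and other binary odometers are treated alike.

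The new content of a register is merged from a bounded number of gated paths. These come from the register itself, from its two neighbours in the ring, and from the addition modules attached to it. The next program line is an OR of ANDs of a line and a test outcome.

All these circuits have constant depth, and we pad them with relays to a common depth. Each layer has $O(km+\rho)$ neurons, which emit $O(k+\rho)$ spikes per round. ∎

If $2\le k\le d$, then the inverse $g$ of some falling piece is not a polynomial of degree below $k$. So we can choose $g$ and $p$ with
$$g^{(k)}(p)\ne0.\tag{2}$$
This is the only way in which the degree enters the next two proofs.

**Theorem 4.3** *Let $k$ and $m$ be integers with $1\le k\le d$ and $m\ge2$, and let $n\le m^{k+1}$. Then $\mathrm{PM}_n$ can be solved by an SNN with rectangular pulses that has $Ckm$ neurons and uses $Ck$ spikes per symbol.*

**Proof** We need a table with arbitrarily small entries $\varphi_0,\dots,\varphi_{n-1}$ whose $2^n$ subset sums are distinct. For $k=1$, take the delay table $\varphi_j=\eta2^j$ with small $\eta>0$.

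For $k\ge2$, take a threshold table that satisfies (2), and put $\varphi_j=\varphi(j,(1,\dots,1))$. Let the vector $h$ of all $h_{a,\ell,i}$ range over an open cube with sides $(0,\eta)$. Choose $\eta$ so small that $g^{(k)}$ is defined and has no zero on $[p,p+k\eta]$.

For a nonzero $\nu\in\{-1,0,1\}^n$ consider $F(h)=\sum_j\nu_j\varphi_j$. Choose $j$ with $\nu_j\ne0$, and let $i_1,\dots,i_k,a$ be its digits. No entry other than $\varphi_j$ depends on all of $h_{a,1,i_1},\dots,h_{a,k,i_k}$. Hence, throughout the cube,
$$\frac{\partial^kF}{\partial h_{a,1,i_1}\cdots\partial h_{a,k,i_k}}=\nu_j\,g^{(k)}\Bigl(p+\sum_\ell h_{a,\ell,i_\ell}\Bigr)\ne0 .$$
The zeros of a smooth function at which its gradient is nonzero form a hypersurface, and thus a null set. By induction, all partial derivatives of all orders vanish at almost every zero. So the zero set of $F$ is a null set. There are finitely many $\nu$, so almost every $h$ in the cube gives distinct subset sums.

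The machine has a ring of two registers, both initially 0, and starts with address 0. For each input bit it adds the current entry to the first register if the bit is 1, and then increases the address. At $\#$ it rotates the ring and resets the address. At the end marker it accepts if neither register is smaller than the other, which holds exactly if $w=w'$. It uses $O(1)$ instructions per symbol, and Lemma 4.2 applies if $\eta$ is small enough. ∎

This network never has to recover $w$ from the sum that encodes it. A general computation must read its memory, and for this we choose the weights differently.

**Theorem 4.4** *For each deterministic multitape Turing machine $M$ with one-way input there is a constant $C$ with the following property. Let $k,m,\rho,b,t$ be positive integers with $k\le d$ and $m\ge2$. Then some SNN with rectangular pulses and*
$$C(km+\rho)\ \text{ neurons}$$
*simulates each of the first $t$ steps of $M$ with*
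$$C\,2^{k+b}(k+\rho)\ \text{ spikes},$$
*as long as $M$ has used at most $\rho\,b\,m^{k+1}/C$ cells of its work tapes. The work tapes may carry any fixed initial inscription, whose cells count as used.*

**Proof** Put $B=2^b$ and $R=m^{k+1}$, and let $\eta>0$ be small.

*A number system.* We construct positive numbers $u_0,\dots,u_{R-1}$ with
$$u_{j+1}\ge B\,u_j,\tag{3}$$
each of which is a signed sum of at most $2^k$ table entries. For $k=1$ we use the delay table $u_j=\eta B^j$. For $k\ge2$ we use a threshold table that satisfies (2), with
$$h_{a,1,i}=\eta\,(4B)^{\,i+a m^k},\qquad h_{a,\ell,i}=\eta\,(4B)^{\,i\,m^{\ell-1}}\quad(2\le\ell\le k).$$
Fix an address $j$ and abbreviate $h_\ell=h_{a,\ell,i_\ell}$. Then $h_1\cdots h_k=\eta^k(4B)^j$. Applying the fundamental theorem of calculus $k$ times gives
$$\sum_{e\in\{0,1\}^k}(-1)^{k-|e|}\varphi(j,e)=\int_0^{h_1}\!\!\cdots\!\int_0^{h_k}g^{(k)}(p+y_1+\dots+y_k)\,dy_k\cdots dy_1 .$$
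For small $\eta$, the ratio of the integrand to $g^{(k)}(p)$ lies in $[1/2,2]$ for all $j$. Let $u_j$ be the left-hand side multiplied by the sign of $g^{(k)}(p)$. Then $u_j$ is within a factor 2 of $|g^{(k)}(p)|\,\eta^k(4B)^j$, which proves (3).

From (3) we get
$$\sum_{i<j}(B-1)u_i\le\sum_{i<j}(u_{i+1}-u_i)<u_j.\tag{4}$$

We represent a number $V$ by two registers, as $V=X^+-X^-$. To add $u_j$ to $V$, the machine runs through all masks. It adds each entry to $X^+$ or to $X^-$, according to its sign in the formula for $u_j$. This sign is given by the parity of the mask. To subtract $u_j$, it exchanges the roles of the two registers. For $k=1$ a single addition suffices. Each of these operations takes $O(2^k)$ instructions, and the test $V<0$ is one comparison.

*A stack.* We implement a binary stack that holds fewer than $\rho Rb$ bits. Cut its content, starting at the bottom, into blocks of $b$ bits, and regard each complete block as a digit in $\{0,\dots,B-1\}$.

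Consecutive groups of $R$ digits $q_0,q_1,\dots$ are stored as numbers $V=\sum_jq_ju_j$ in consecutive register pairs. The pairs form two rings of length $\rho$, which are rotated together. Unused pairs have $V=0$. The pair with the incomplete, possibly empty, group is at the front. The address $j$ is the number of digits in that group.

The incomplete top block, preceded by a 1, is held as an integer $y\in[1,B)$ in a counter. A counter is a register that is changed by the constants $\pm\eta$ and compared with registers that hold $0$, $\eta$ and $B\eta$. With a second counter, doubling and halving take $O(B)$ instructions.

To *push* a bit $x$, replace $y$ by $2y+x$. If now $y\ge B$, then add $u_j$ to the front value $y-B$ times, set $y=1$, and increase $j$. If this makes $j$ zero, rotate the rings forward.

To *pop*, first check whether $y=1$. If so, fetch a digit as follows. Rotate the rings backward if $j=0$, and in any case decrease $j$ modulo $R$. Subtract $u_j$ until the front value is negative, and then add $u_j$ once. By (4) this takes exactly $q_j+1$ subtractions and removes exactly the term $q_ju_j$. By counting the subtractions, set $y=B+q_j$. Finally, whether or not a digit was fetched, return $y\bmod2$ and replace $y$ by $\lfloor y/2\rfloor$.

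Each stack operation takes $O(2^kB)$ instructions.

*The simulation.* Replace each work tape of $M$ by two binary stacks with coded bottom markers. A step of $M$ then takes $O(1)$ stack operations, and the height of each stack is at most a constant times the number of cells used. An initial inscription is placed in the initial contents of the registers and odometers.

The length of the resulting program is bounded in terms of $M$ alone. The number of additions during $t$ steps has a bound that does not depend on $\eta$. All constants, entries and initial register contents tend to 0 with $\eta$. So Lemma 4.2 applies for small $\eta$ and gives the stated bounds. ∎

The step bound $t$ affects only the choice of $\eta$, and not the size or the speed of the network.

## 5 Characterization of the Power of Restricted SNNs of a Given Size

**Theorem 5.1** *Let $\Theta$ satisfy conditions 2 and 3 and have degree $d$. The following holds whenever $N$ and $s$ exceed a suitable constant.*

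*(a) If $d<\infty$, then*
$$c\,N^{d+1}\min(N,s)\log(2+s/N)\ \le\ \mathrm{cap}(N,s)\ \le\ C\,N^{d+1}\min(N,s)\log s .$$
*In particular, the capacity is of order $N^{d+1}$ for constant $s$, and of order $N^{d+2}\log s$ for $s\ge N^2$.*

*(b) If $d=\infty$, then*
$$(2N/s)^{cs}\le\mathrm{cap}(N,s)\le(2N/s)^{Cs}\qquad\text{for } s\le N,$$
$$2^{cN}\log s\le\mathrm{cap}(N,s)\le2^{CN}\log s\qquad\text{for } s\ge N.$$

*All lower bounds are attained with rectangular pulses.*

**Proof** The upper bounds follow from Theorem 3.2.

A Turing machine with two heads on one tape can match patterns with $O(1)$ steps per symbol. A tape with several heads can be simulated in real time by ordinary tapes [Fischer 72]. So there is a multitape machine $M_0$ that solves every $\mathrm{PM}_n$ with $O(1)$ steps per symbol and $O(n)$ cells.

For (a), apply Theorem 4.4 to $M_0$ with
$$k=d,\qquad m=\lfloor cN\rfloor,\qquad \rho=\lfloor c\min(N,s)\rfloor,\qquad b=\lfloor\log(2+s/N)\rfloor .$$
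We have $2^b\rho\le3cs$. Hence for small $c$ the network has at most $N$ neurons and uses at most $s$ spikes per symbol.

For (b) with $s\le N$, apply Theorem 4.3 with $k=\lfloor cs\rfloor$ and $m=\lfloor2N/s\rfloor$. The case $s=N$ also covers $N\le s\le2^N$, because the factor $\log s\le N$ can be absorbed by decreasing $c$. For $s>2^N$, apply Theorem 4.4 to $M_0$ with $k=\lfloor cN\rfloor$, $m=2$, $\rho=1$ and $b=\lfloor\frac12\log s\rfloor$. ∎

**Corollary 5.2** *As $n\to\infty$, the least number of neurons that solves $\mathrm{PM}_n$ is as follows.*

*(a) With $s$ spikes per symbol, for a sufficiently large constant $s$, it is of order $n^{1/(d+1)}$ if $d<\infty$. It lies between $n^{c/s}$ and $n^{C/s}$ if $d=\infty$.*

*(b) With $n^\alpha$ spikes per symbol, for a constant $\alpha\ge1$, it is of order $(n/\log n)^{1/(d+2)}$ if $d<\infty$. It is of order $\log n$ if $d=\infty$.*

**Proof** Necessity follows from Theorem 3.2. For sufficiency in (a), use Theorem 4.3 with $k=d$ or $k=\lfloor cs\rfloor$, respectively, and $m=\lceil n^{1/(k+1)}\rceil$.

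In (b) with $d=\infty$, use Theorem 4.3 with $m=2$ and $k=\lceil\log n\rceil$. With $d<\infty$, apply Theorem 4.4 to $M_0$ with
$$k=d,\qquad b=\lfloor\tfrac12\log n\rfloor,\qquad m=\rho=\lceil C(n/\log n)^{1/(d+2)}\rceil .$$
This takes $O(n^{5/6})$ spikes per symbol. ∎

**Corollary 5.3** *Let $M$ be as in Theorem 4.4. Any prescribed number of steps of $M$ on $S$ tape cells can be simulated with rectangular pulses as follows.*

*(a) If $d<\infty$: by $O(S^{1/(d+1)})$ neurons with $O(1)$ spikes per step, or by $O((S/\log S)^{1/(d+2)})$ neurons with $O(S)$ spikes per step.*

*(b) If $d=\infty$, for each fixed $\delta>0$: by $O(S^\delta)$ neurons with $O(1)$ spikes per step, or by $O(\log S)$ neurons with $O(S^\delta)$ spikes per step.*

*For $M=M_0$, both sizes in (a) and the size $O(\log S)$ in (b) are optimal up to constant factors.*

**Proof** Use Theorem 4.4. For the real-time claims take $\rho=b=1$ and $m=\lceil(CS)^{1/(k+1)}\rceil$, with $k=d$ or $k=\lceil1/\delta\rceil$. For the second claim of (a), take the parameters from the preceding proof with $S$ in place of $n$. For the second claim of (b), take $\rho=b=1$, $m=2^{\lceil2/\delta\rceil}$ and $k=\lceil\log_m(CS)\rceil$. Optimality follows from Corollary 5.2. ∎

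Corollary 3.4 of [Maass 99a] replaces a curved threshold function by a piecewise constant one. Under the bounds of condition 1, this replacement has an unavoidable exponential cost.

**Corollary 5.4** *Let $\Theta$ have infinite degree, and let $\Theta'$ be piecewise constant or piecewise linear. For all large $N$ there is a task that an SNN with threshold function $\Theta$ solves with $N$ neurons and $N$ spikes per symbol, but for which an SNN with threshold function $\Theta'$ needs $2^{\Omega(N)}$ neurons, even with $2^N$ spikes per symbol.*

**Proof** Take $\mathrm{PM}_n$ with $n=\mathrm{cap}(N,N)\ge2^{cN}$, where the capacity refers to $\Theta$. If a network with threshold function $\Theta'$ solves it with $N'$ neurons, then $n\le C(N')^3N$ by Theorem 3.2. ∎

Finally we identify what networks of logarithmic size can compute. Recall that P/poly is the class of languages decidable in polynomial time with polynomially long advice that depends only on the input length. It is also the class decided in polynomial time by fixed analog recurrent nets with real weights [Siegelmann 94].

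**Theorem 5.5** *Let $\Theta$ have infinite degree. A language $L\subseteq\{0,1\}^*$ lies in P/poly if and only if, for each $n$, some SNN with $O(\log n)$ neurons decides $L\cap\{0,1\}^n$ with $n^{O(1)}$ spikes. Rectangular pulses suffice. The equivalence fails for $o(\log n)$ neurons, and it fails for every threshold function of finite degree.*

**Proof** If $L\in$ P/poly, apply Theorem 4.4 with $m=2$, $\rho=b=1$ and $k=O(\log n)$, with the advice as the initial inscription.

Conversely, consider a network with $N=O(\log n)$ neurons that uses at most $T=n^{O(1)}$ spikes. Form the set $\Gamma=\{\gamma_1,\dots,\gamma_r\}$ as in case (a) of the proof of Theorem 3.2, with $A=O(N)$. Both $r$ and the number of multisets of at most $A$ atoms of a neuron are $2^{O(N)}=n^{O(1)}$.

The advice contains the graph of the network, and it says which elements of $\Gamma$ are $\Delta$ and the endpoints of each step and piece. For each neuron and each multiset of its atoms, with sum $P$, it also describes the set $\{x\ge\tau_{ref}:\Theta(x)\le P\}$ as a union of intervals with endpoints in $\Gamma\cup\{\infty\}$. This includes the information whether $P\ge1$.

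We simulate the network spike by spike, as in Theorem 3.1 of [Maass 99a]. Each firing time is stored as a formal sum of at most $T$ elements of $\Gamma$. By Lemma 3.1, the next firing time has the form $t'+\gamma_i$, where $t'$ is a known firing time. Among these candidates it is the earliest one after the current time at which an input is due or a potential reaches its threshold. It can be found in polynomial time from the advice and from the signs of numbers $\sum_i\nu_i\gamma_i$, where $\nu\in\mathbf Z^r$ and $\|\nu\|_1\le2T+2$.

The real numbers are now removed in the standard way (cf. [Koiran 94]). For each such $\nu$, require of an unknown vector $y$ that $\nu\cdot y\ge1$, $\nu\cdot y=0$ or $\nu\cdot y\le-1$, according to the sign of $\sum_i\nu_i\gamma_i$. A large multiple of $(\gamma_1,\dots,\gamma_r)$ solves this finite system. A solvable system of rational linear inequalities has a rational solution whose size is polynomial in the number of variables and the maximal size of a single inequality [Schrijver 86, Chapter 10]. We add such a solution to the advice. It supplies all required signs, so $L\in$ P/poly.

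For the last sentence of the theorem, apply the proof of Theorem 3.2 to the language $\{ww:w\in\{0,1\}^*\}$, which lies in P. ∎

## 6 Conclusion

Once neurons are counted, the power of noise-free networks with piecewise constant pulses depends strongly on the threshold function. With $s\ge N^2$ spikes per symbol, $N$ neurons can store on the order of $N^{d+2}\log s$ bits if the threshold function has finite degree $d$. If the degree is infinite, they can store exponentially many bits. In the latter case, which includes exponential recovery, logarithmically many neurons with rectangular pulses carry out every polynomial-time computation.

Two quantitative gaps remain. For finite degree and intermediate $s$, the bounds of Theorem 5.1(a) differ by a factor of at most $O(\log N)$. For infinite degree, $O(\log n)$ neurons match patterns with $O(\log n)$ spikes per symbol, whereas our simulation of a general Turing machine of the same size takes $O(n^\delta)$ spikes per step. We do not know whether polylogarithmic size and polylogarithmic slowdown can be achieved together for all Turing machines.
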